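# NO REGULARIZER REPAIRS THE LEAST SQUARES FIDELITY: SHARP $L^1$ ERROR EXPONENTS FOR POISSON DEBLURRING OF DEFOCUSED OBJECTS ON A DARK BACKGROUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Poisson data, total variation (TV) restoration with the Kullback–Leibler (KL) fidelity is commonly preferred to least squares. We prove that the two fidelities can differ in their rates of convergence. The setting is continuous. The blur kernel is supported on a disc and is smooth and positive up to the rim, as in out-of-focus blur. The image consists of well separated objects of constant brightness whose boundaries satisfy a rolling disc condition. We measure the worst-case expected $L^1$ error at exposure $n$. On a zero background, nonnegative TV-KL restoration with an explicit parameter has error $O(n^{-1/3}\log^{2/3}n)$, which is optimal among all estimators up to a logarithmic factor. Unweighted least squares has error at least $cn^{-2/7}$ with every regularizer, convex or not, even if an oracle picks the best of $\exp(cn^{1/7})$ regularizers. For objects of unit brightness, some regularizer attains the exponent $2/7$, and on a positive background no estimator has a better exponent.

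## 1. Introduction

Total variation regularization [15] was first combined with a squared $L^2$ fidelity, which is the negative log-likelihood of Gaussian noise. In microscopy, astronomy and emission tomography the data are photon counts, and the likelihood leads instead to the KL fidelity [10, 3]. The resulting TV-KL model is harder to compute than TV-$L^2$, and special solvers have been built for it [16, 21]. Wu, Zhang and Tai [21] developed an augmented Lagrangian method for general non-quadratic fidelities. Their experiments show TV-KL restoring Poisson images more accurately than TV-$L^2$.

Such work rests on the premise that the non-quadratic fidelity provides something that a better parameter, or a better regularizer, could not. This premise is disputed. Spitzer, Baldassari, Debarnot and Dokmanić [17] recently argued, from a diagonal model and from tomography experiments, that for the mean square error the choice between Poisson and Gaussian objectives matters less than the regularization.

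The available theory does not decide the question. Werner and Hohage [20] obtained upper bounds for KL regularization under variational source conditions. For smooth intensities bounded away from zero, the minimax rates are those familiar from Gaussian noise [2]. Regions of low intensity are known to permit faster estimation [12, 13]. Kulaitis, Munk and Werner [9] showed that Poisson and homogeneous Gaussian noise give different resolution limits in a testing problem. Optimal rates for edges are classical for direct observations [8] and for tomography in white noise [5]. To our knowledge, no earlier result separates the two fidelities by a power of the exposure when both are applied to the same Poisson data and the least squares regularizer is arbitrary.

We prove such a separation. We consider a continuous model, a kernel that is smooth and positive on a closed disc and zero outside it, and objects of constant brightness. A small disc must roll freely inside the objects, and a disc larger than the kernel must roll freely outside them. For objects of unit brightness, the worst-case expected $L^1$ errors are as follows, up to logarithmic factors.

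| Background | Best estimator | Least squares with the best regularizer | TV-KL with $u\ge0$ |
|---|---|---|---|
| zero | $n^{-1/3}$ | $n^{-2/7}$ | $n^{-1/3}$ |
| positive constant | $n^{-2/7}$ | $n^{-2/7}$ | not determined here |

On a dark background, TV-KL therefore reaches accuracy $\epsilon$ with about $\epsilon^{-3}$ photons, whereas unweighted least squares needs at least order $\epsilon^{-7/2}$. The latter bound covers global minimizers for nonconvex and learned regularizers, and even the constraint that the image belong to the true class. The bound for TV-KL also allows each object its own unknown brightness.

The gap has a simple source. Each piece of an edge influences the data along a circle, which lies partly in the bright region and partly at the dark rim of the blurred image. The KL fidelity weights the nearly noiseless rim heavily. A least squares restoration is a monotone function of the data, and this forces it to respond to noise on the bright part.

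Our upper bound uses dual certificates in the spirit of [4, 6], with a small offset in the intensity as in [20]. The lower bounds use the standard hypercube of boundary perturbations and arguments of Assouad and Fano type [8, 18]. The new ingredients are a stability estimate that exploits the dark rim, and a coupling of Poisson data that turns monotonicity into a lower bound.

Notation is fixed in Section 2, and the models are described in Section 3. Section 4 analyzes TV-KL. Section 5 contains the lower bounds and the matching upper bound for least squares. Section 6 discusses the scope of the results.

## 2. Notation

We write $B(x,t)$ for an open disc in $\mathbb R^2$, $|E|$ for area, $\|\cdot\|_p$ for the norm of $L^p(\mathbb R^2)$, and $\langle\mu,\varphi\rangle$ for the integral of $\varphi$ against a measure or function $\mu$. For $u\in BV=BV(\mathbb R^2)\subset L^1$, the isotropic total variation is $\mathrm{TV}(u)=|Du|(\mathbb R^2)$; see [1]. We also use the weak norm

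$$\|e\|_*=\sup\{\langle\varphi,e\rangle:\ |\varphi|\le1,\ \mathrm{Lip}\,\varphi\le1\}.$$

*Poisson data of intensity $q$* means the random measure $\mu=\frac1n\sum_i\delta_{X_i}$, where the photon positions $X_i$ form a Poisson process of intensity $nq$. Suppose that $q$ is bounded, $q\varphi$ has compact support, $\theta>0$ and $\theta\|\varphi\|_\infty\le1$. The exponential formula for Poisson processes and the bound $e^s-1-s\le s^2$ for $|s|\le1$ give

$$\mathbb P\Big(\langle\mu-q,\varphi\rangle>\theta\int q\varphi^2+\frac t{n\theta}\Big)\le e^{-t}.\tag{1}$$

The laws $P,P'$ of data with intensities $q,q'$ satisfy the standard bounds (see [14, 18])

$$\sup_G|P(G)-P'(G)|^2\le n\int(\sqrt q-\sqrt{q'})^2,\qquad \mathcal H(P|P')\le n\int\frac{(q-q')^2}{q'},\tag{2}$$

where $\mathcal H$ is the relative entropy.

Unless indicated otherwise, the positive constants $c,C$ depend only on the quantities $k,r,R,A,\beta$ introduced below. The exposure $n$ always exceeds a threshold that depends only on these quantities.

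## 3. The restoration models for Poisson data

The blur is $Ku=k*u$, with adjoint $K^*\mu(y)=\int k(x-y)\,d\mu(x)$. We take the blur radius as the unit of length, and fix $0<r\le1$, $R\ge5$ and $A\ge1$.

- **Assumption 1.** $k=\kappa\mathbf 1_{B(0,1)}$ and $\int k=1$, where $\kappa\in C^\infty(\mathbb R^2)$ is positive on the closed unit disc.
- **Assumption 2.** $\Omega\subset B(0,R)$ is nonempty and compact. At every $p\in\partial\Omega$ there is a unit vector $\nu=\nu(p)$ with $B(p-r\nu,r)\subset\Omega$ and $B(p+(1+r)\nu,1+r)\cap\Omega=\varnothing$.
- **Assumption 3.** The true image $u^\dagger$ vanishes outside $\Omega$. On each component of $\Omega$ it is constant, with a value in $[1/A,A]$.

Assumption 1 is in force throughout. Let $\mathcal U$ be the class of images satisfying Assumptions 2 and 3, and let $\mathcal U_1\subset\mathcal U$ consist of the indicators $\mathbf 1_\Omega$.

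We observe Poisson data $f$ of intensity $g+\beta$, where $g=Ku^\dagger$ and the constant background $\beta\ge0$ is known. An *estimator* is a measurable map $f\mapsto\hat u\in L^1$. Since $Ku$ is continuous for $u\in L^1$, the following two models are meaningful.

1. **TV-KL restoration**, for $\beta=0$:
$$\min_{u\in BV,\ u\ge0}\ \mathrm{TV}(u)+\alpha F_{\rm KL}(u),\qquad F_{\rm KL}(u)=\int Ku-\langle f,\log Ku\rangle.\tag{3}$$

2. **Least squares restoration**:
$$\min_{u\in L^1}\ J(u)+F_2(u),\qquad F_2(u)=\tfrac12\|Ku\|_2^2-\langle f-\beta,Ku\rangle.\tag{4}$$

Here $F_2$ is $\frac12\|Ku+\beta-f\|_2^2$ without the term that does not involve $u$. The regularizer $J:L^1\to(-\infty,+\infty]$ is any function not identically $+\infty$. It may depend on $n$, the kernel and the class, but not on $f$. For $\beta>0$ we only use regularizers that confine $u$ to a bounded region.

A *least squares estimator* selects a global minimizer of (4) for every $f$. TV-$L^2$ on a bounded field of view is an example, with or without the constraint $u\ge0$. Adding the optimality inequalities for two data sets gives

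$$\langle f-f',K\hat u(f)-K\hat u(f')\rangle\ge0.\tag{5}$$

**Theorem 3.1.** *Problem (3) has a solution, and every solution satisfies $\|\hat u\|_1\le\langle f,1\rangle$.*

*Proof.* If $f=0$, the solution is $0$. Otherwise,
$$F_{\rm KL}(u)\ge\|u\|_1-\langle f,1\rangle\log(\|k\|_\infty\|u\|_1),$$
so a minimizing sequence is bounded in $BV$. A subsequence converges in $L^1_{\rm loc}$, and along it each $Ku(X_i)$ converges. Lower semicontinuity of $\mathrm{TV}$ and of $\|\cdot\|_1$ gives a minimizer. Differentiating the energy of $t\hat u$ at $t=1$ yields $\mathrm{TV}(\hat u)+\alpha\|\hat u\|_1=\alpha\langle f,1\rangle$. $\square$

Let $d$ be the distance to $\Omega$, and let $\sigma$ be the signed distance to $\partial\Omega$, positive inside. Assumption 2 has the following standard consequences [7, 19]. The boundary consists of $C^{1,1}$ curves with curvature at most $1/r$ in absolute value and total length at most $C$. On $\{|\sigma|\le r/2\}$ the function $\sigma$ is $C^{1,1}$, with $|\nabla\sigma|=1$ and $|\nabla^2\sigma|=|\Delta\sigma|\le2/r$ almost everywhere. Every point of $\Omega$ lies in a closed disc of radius $r$ contained in $\Omega$.

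The next lemma describes the dark rim of $g$.

**Lemma 3.2.** *Let $u^\dagger\in\mathcal U$, $0<\varepsilon\le1/2$ and $w_\varepsilon=K^*\big(\varepsilon/(g+\varepsilon)\big)$. Then $g\ge c(1-d)_+^{3/2}$, and*

$$w_\varepsilon\le C\varepsilon\log(1/\varepsilon)\ \text{ on }\Omega,\qquad w_\varepsilon\ge c\min(d,1)^{3/2}\ \text{ on }\mathbb R^2,\tag{6}$$

$$\int_{\{g>0\}}\min(\varepsilon,\varepsilon^2/g)\le C\varepsilon^{5/3}.\tag{7}$$

*Proof.* We use the elementary lens estimate

$$|B(x,1)\cap B(z,r)|\ge c(1+r-|x-z|)_+^{3/2}.\tag{8}$$

Apply it to an inscribed disc containing a point of $\Omega$ nearest to $x$. This gives $g\ge c(1-d)_+^{3/2}$. Also, $g=0$ where $d\ge1$.

For small $t$, the set $\{0<g<t\}$ thus lies in the image of $\partial\Omega\times(1-Ct^{2/3},1)$ under the Lipschitz map $(p,s)\mapsto p+s\nu(p)$. Hence $|\{0<g<t\}|\le Ct^{2/3}$, which extends trivially to all $t>0$. The left side of (7) equals $\varepsilon\int_0^1|\{0<g<\varepsilon/s\}|\,ds$, so (7) follows.

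Let $y\in\Omega$, and choose $B(z,r)\subset\Omega$ with $r'=|y-z|\le r$. If $x\in B(y,1)$ and $g(x)<t$, then (8) gives $|x-z|>1+r-s$ with $s=Ct^{2/3}$. Suppose $s\le r/2$. Then $|x-y|>1-s$ and $r'>r/2$, and the angle $\vartheta$ between $x-y$ and $y-z$ satisfies
$$2r'|x-y|(1-\cos\vartheta)=(r'+|x-y|)^2-|x-z|^2\le4s.$$
These points $x$ occupy an area of at most $Cs^{3/2}$. Therefore $|B(y,1)\cap\{g<t\}|\le Ct$ for all $t>0$, and
$$w_\varepsilon(y)\le C\int_0^1\min(1,\varepsilon/s)\,ds\le C\varepsilon\log(1/\varepsilon).$$

Finally, $w_\varepsilon(y)\ge c|B(y,1)\cap\{g=0\}|$. If $0<d(y)\le1+r$, write $y=p+d(y)\nu(p)$ with $p\in\partial\Omega$. Then $g$ vanishes on $B(p+(1+r)\nu(p),r)$, and (8) gives $w_\varepsilon(y)\ge c\,d(y)^{3/2}$. If $d(y)>1+r$, then $g$ vanishes on $B(y,r)$. $\square$

We also need a uniform bound for back-projected noise.

**Lemma 3.3.** *Let $\mu$ be Poisson data of intensity $q$, where $0\le q\le A$ and $q=0$ outside $B(0,R+1)$. Let $a$ be a bounded measurable function, let $\theta>0$ satisfy $\theta\|a\|_\infty\|k\|_\infty\le1$, and let $t\ge\log n$. With probability at least $1-Ce^{-t}$,*

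$$|K^*(a(\mu-q))(y)|\le\theta\|k\|_\infty K^*(a^2q)(y)+\frac{Ct}{n\theta}\qquad\text{for all }y.$$

*Proof.* The left side vanishes for $|y|>R+2$. Cover the remaining points by a $1/n$-net with at most $Cn^2$ points $y'$. If $|y-y'|\le1/n$, then
$$|k(x-y)-k(x-y')|\le C\varphi_{y'}(x),\qquad \varphi_{y'}(x)=\tfrac1n+\mathbf 1\{||x-y'|-1|\le\tfrac1n\},$$
and $\int q\varphi_{y'}\le C/n$.

Apply (1), with $3t$ in place of $t$, to $\pm a\,k(\cdot-y')$ with parameter $\theta$ and to $\varphi_{y'}$ with parameter $1/2$. Outside an event of probability $Cn^2e^{-3t}\le Ce^{-t}$, the assertion holds at every $y'$, and $\langle\mu+q,\varphi_{y'}\rangle\le Ct/n$. Passing from $y'$ to $y$ then changes each side by at most $C\|a\|_\infty t/n\le Ct/(n\theta)$. $\square$

## 4. Total variation restoration with Kullback–Leibler fidelity

In this section $\beta=0$ and $u^\dagger\in\mathcal U$. For a nonnegative $u\in BV$ we put

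$$e=u-u^\dagger,\qquad T=\mathrm{TV}(u)-\mathrm{TV}(u^\dagger),\qquad S=\int u\min(d,1)^{3/2}.$$

Note that $T$ may be negative. We first bound the error deterministically, and then show that the KL fidelity controls the terms in this bound.

### 4.1. Stability estimates

**Lemma 4.1.** *For every $M>0$ there is $C_M$ such that*

$$M\|e\|_1\le T+C_M\Big(\|e\|_*+\int_{\Omega^c}u\Big).$$

*Proof.* Let $0<\tau\le r/4$, and set
$$D=\int_{\{\sigma>0\}}\min(\sigma/\tau,1)\,d|De|.$$
The field $\phi=(1-|\sigma|/\tau)_+^2\nabla\sigma$ is Lipschitz, has norm at most one, and equals the inner normal on $\partial\Omega$. Thus $\int\phi\cdot dDu^\dagger=\mathrm{TV}(u^\dagger)$. Since $De=Du$ in the interior of $\Omega$,
$$T\ge\int(1-|\phi|)\,d|Du|+\int\phi\cdot dDe\ge D-\int e\operatorname{div}\phi.$$
The function $\varphi=\frac2\tau(1-|\sigma|/\tau)_+$ is bounded and Lipschitz. Moreover, $|\operatorname{div}\phi+\varphi|$ is at most $2/r$ in $\Omega$ and at most $C_\tau$ outside. Hence

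$$T\ge D-\frac2r\int_\Omega|e|-C_\tau\Big(\|e\|_*+\int_{\Omega^c}u\Big).\tag{9}$$

Let $\rho$ be a smooth probability density supported in $B(0,\tau/2)$. The usual mollification estimate gives
$$\int_{\{\sigma>\tau\}}|e|\le\frac\tau2|De|(\{\sigma>\tau/2\})+\|\rho*e\|_1\le\tau D+C_\tau\|e\|_*.$$

For the remaining collar we use the Lipschitz field $(\min(\sigma,2\tau-\sigma))_+\nabla\sigma$. Its divergence is at least $1/2$ on $\{0<\sigma<\tau\}$ and at least $-3/2$ on $\{\tau<\sigma<2\tau\}$. Integration by parts against $|e|$ gives
$$\frac12\int_{\{0<\sigma<\tau\}}|e|\le\tau D+\frac32\int_{\{\sigma>\tau\}}|e|.$$

The last two inequalities imply $\int_\Omega|e|\le6\tau D+C_\tau\|e\|_*$. Insert this in (9), and choose $\tau$ so that $\frac1{6\tau}-\frac2r\ge M$. Since $|e|=u$ outside $\Omega$, the lemma follows. $\square$

**Lemma 4.2.** *For every $M>0$ there are constants $C_M,\tau_M>0$ and a finite set $\mathcal E\subset L^\infty(\mathbb R^2)$, all independent of $u^\dagger$ and $u$, such that*

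$$M\|e\|_1\le T+\max_{\eta\in\mathcal E}\langle\eta,Ke\rangle+C_M(\tau^{-3/2}S+\tau),\qquad0<\tau\le\tau_M.\tag{10}$$

*Proof.* The restrictions of the functions $K^*\eta$, $\eta\in L^\infty$, are dense in $C(\overline{B(0,R)})$. Indeed, a measure $\mu$ annihilating them satisfies $k*\mu=0$. The Fourier transform $\hat k$ is real analytic and not identically zero, so $\mu=0$.

Let $C'$ be the constant of Lemma 4.1 for $2M+2$. By density and the Arzelà–Ascoli theorem, there is a finite set $\mathcal E\ni0$ with the following property. For each $\varphi$ in the definition of $\|\cdot\|_*$, some $\eta\in\mathcal E$ satisfies $|C'\varphi-K^*\eta|\le1$ on $B(0,R)$. Since $\Omega\subset B(0,R)$, Lemma 4.1 gives

$$(2M+1)\|e\|_1\le T+\max_{\eta\in\mathcal E}\langle\eta,Ke\rangle+C_M\int_{\Omega^c}u.\tag{11}$$

For $\tau\le r/4$, let $\ell$ be the piecewise linear function with $\ell(0)=0$, $\ell(\tau)=\tau$ and $\ell=0$ on $[r/2,\infty)$. The field $\ell(d)\nabla d$ has norm at most $\tau$ and divergence at least $\mathbf 1_{\{0<d<\tau\}}-C\tau$. Integrating by parts against $u\ge0$, and using $S$ on $\{d\ge\tau\}$, we obtain
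$$\int_{\Omega^c}u\le\tau^{-3/2}S+C\tau\big(\mathrm{TV}(u)+\|u\|_1\big)\le\tau^{-3/2}S+C\tau(T+\|e\|_1+C).$$

Substitution in (11) gives, for a constant $C''$ depending on $M$,
$$(2M+1-C''\tau)\|e\|_1\le(1+C''\tau)T+\max_{\eta\in\mathcal E}\langle\eta,Ke\rangle+C_M(\tau^{-3/2}S+\tau).$$
The maximum is nonnegative. For $C''\tau\le1$, division by $1+C''\tau$ proves (10). $\square$

### 4.2. Error analysis

**Theorem 4.3.** *Let $\beta=0$ and $\alpha=\sqrt n/\log n$. Every estimator that solves (3) satisfies*

$$\sup_{u^\dagger\in\mathcal U}\mathbb E\|\hat u-u^\dagger\|_1\le Cn^{-1/3}(\log n)^{2/3}.$$

*Proof.* Put $\varepsilon=n^{-1/2}$ and $\lambda=1/\alpha=\varepsilon\log n$. For a deterministic $\eta$ with $\lambda\|\eta\|_\infty\le1/2$, define
$$a=\frac{1-\lambda\eta}{g+\varepsilon},\qquad\zeta=ag,\qquad Z_\eta=\langle f,\zeta-1-\log\zeta\rangle\ge0.$$

Almost surely $g>0$ at every photon. There the inequality $\log s\le s-1$ gives
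$$\log\frac{Ku}g=\log(aKu)-\log\zeta\le aKe+\zeta-1-\log\zeta.$$
Since $1-\zeta=\lambda\eta+(1-\lambda\eta)\varepsilon/(g+\varepsilon)$, it follows that

$$F_{\rm KL}(u)-F_{\rm KL}(u^\dagger)\ge\lambda\langle\eta,Ke\rangle+\langle W,e\rangle-Z_\eta,\tag{12}$$

where
$$W=K^*\Big(\frac{(1-\lambda\eta)\varepsilon}{g+\varepsilon}\Big)-K^*(a(f-g)).$$

The first term of $W$ lies between $w_\varepsilon/2$ and $3w_\varepsilon/2$. Apply Lemma 3.3 with $\theta=\varepsilon/(9\|k\|_\infty)$ and $t=2\log n$. With probability at least $1-Cn^{-2}$, the second term is at most $w_\varepsilon/4+C\lambda$ in absolute value. By (6), we then have $|W|\le C\lambda$ on $\Omega$ and $W\ge c\min(d,1)^{3/2}-C\lambda$ elsewhere. Because $e=u\ge0$ outside $\Omega$,

$$\langle W,e\rangle\ge c_1S-C_1\lambda\|e\|_1\qquad\text{for all nonnegative }u\in BV.\tag{13}$$

The constants $c_1,C_1$ do not depend on $\eta$. We may therefore apply Lemma 4.2 with $M=C_1+1$. For large $n$, every $\eta$ in the resulting set $\mathcal E$ satisfies $\lambda\|\eta\|_\infty\le1/2$. With probability at least $1-Cn^{-2}$, (13) holds for all of them.

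On this event take $u=\hat u$. Minimality means $\lambda T+F_{\rm KL}(\hat u)-F_{\rm KL}(u^\dagger)\le0$. By (12) and (13),
$$T+\max_{\eta\in\mathcal E}\langle\eta,Ke\rangle+\frac{c_1}\lambda S\le C_1\|e\|_1+\frac1\lambda\sum_{\eta\in\mathcal E}Z_\eta.$$
Now (10) with $\tau=(C_M\lambda/c_1)^{2/3}$ yields

$$\|e\|_1\le C\lambda^{2/3}+\frac1\lambda\sum_{\eta\in\mathcal E}Z_\eta.\tag{14}$$

To estimate $Z_\eta$, put $\zeta_0=g/(g+\varepsilon)$ and write
$$\zeta-1-\log\zeta=(\zeta_0-1-\log\zeta_0)+\big(-\lambda\eta-\log(1-\lambda\eta)\big)+\lambda\eta(1-\zeta_0).$$
After multiplication by $g$, the three terms are at most $\min(\varepsilon,\varepsilon^2/g)$, $C\lambda^2$ and $C\lambda\varepsilon$, respectively. Thus (7) gives $\mathbb EZ_\eta\le C\lambda^{5/3}$, and the right side of (14) has expectation at most $C\lambda^{2/3}$.

By Theorem 3.1 and the Cauchy–Schwarz inequality, the exceptional event contributes at most $C/n$. $\square$

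The estimator in this theorem uses neither the number of objects nor the parameters $r,R,A$.

## 5. Comparison with other restorations

### 5.1. A family of test images

Let $\Omega_0$ consist of the points within distance $2$ of the segment $[-2,2]\times\{-2\}$. Its top side is $[-2,2]\times\{0\}$. Fix a smooth function $\chi$ of $x_2$ alone, with values in $[0,1]$, equal to $1$ for $|x_2|\le1/4$ and to $0$ for $|x_2|\ge1/2$. Fix also a nonzero $\psi\in C_c^\infty(-\frac12,\frac12)$ with small $C^2$ norm and $\int\psi=\int s\psi(s)\,ds=0$.

For small $b>0$, let $m=\lfloor\gamma_0/b\rfloor$, where the constant $\gamma_0\in(0,1/5]$ is chosen after Lemma 5.1. Put $\psi_j(x_1)=b^2\psi(x_1/b-2j)$ for $1\le j\le m$. For $\omega\in\{-1,1\}^m$, let $\Omega_\omega$ be the image of $\Omega_0$ under
$$x\mapsto x+\Big(0,\ \chi(x)\sum_j\omega_j\psi_j(x_1)\Big).$$

This map is $C^2$-close to the identity. It sends inner tangent discs of radius $2$ and outer tangent discs of radius $4$ to convex sets with curvature at most $1$ and $1/2$, respectively. By Blaschke's rolling theorem, these sets contain tangent discs of radii $1$ and $2$. Hence $u_\omega=\mathbf 1_{\Omega_\omega}$ belongs to $\mathcal U_1$.

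Almost everywhere,
$$u_\omega=\bar u+\frac12\sum_j\omega_jv_j,\qquad v_j(x)=\operatorname{sign}\psi_j(x_1)\,\mathbf 1\{|x_2|<|\psi_j(x_1)|\},$$
with $\bar u$ independent of $\omega$. Each $v_j$ is orthogonal to affine functions, has $\|v_j\|_1=2b^3\int|\psi|$, and is supported in the rectangle
$$Q_j=\{|x_1-2jb|\le b/2,\ |x_2|\le b^2\}.$$
We write $h_j=Kv_j$.

**Lemma 5.1.** *Let $\varrho$ be a fixed smooth function. For small $b$,*

$$\Big\|\sum_j|K^*(\varrho h_j)|\Big\|_\infty\le C_\varrho b^4,\qquad|\langle\varrho h_j,h_i\rangle|\le C_\varrho b^8\quad(i\ne j),\tag{15}$$

$$cb^7\le\int\chi h_j^2\le\|h_j\|_2^2\le Cb^7.\tag{16}$$

*The constants do not depend on $\gamma_0$.*

*Proof.* We have $K^*(\varrho h_j)(y)=\int v_j\Gamma_y$, where
$$\Gamma_y(z)=\int_{B(y,1)\cap B(z,1)}\kappa(x-y)\varrho(x)\kappa(x-z)\,dx.$$
Only bounded $y,z$ matter, and $\Gamma_y$ is uniformly Lipschitz. For $z\ne y$, the arc $\partial B(z,1)\cap B(y,1)$ has midpoint direction and half-length
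$$\vartheta(z)=\frac{y-z}{|y-z|},\qquad\ell(z)=\arccos\min\Big(\frac{|y-z|}2,1\Big).$$
Differentiating the moving domain expresses $\nabla\Gamma_y$ as the integral of a smooth function over this arc, plus a Lipschitz function of $z$. Consequently,
$$|\nabla\Gamma_y(z)-\nabla\Gamma_y(z')|\le C_\varrho\big(|z-z'|+|\vartheta(z)-\vartheta(z')|+|\ell(z)-\ell(z')|\big).$$
Subtracting an affine function from $\Gamma_y$ gives

$$|K^*(\varrho h_j)(y)|\le Cb^4\operatorname{osc}_{Q_j}\nabla\Gamma_y.\tag{17}$$

At most two rectangles lie within distance $b$ of $y$, and on these the oscillation is bounded. On any other rectangle, moving $z$ vertically to the axis changes $\vartheta$ by at most $Cb$. It also changes $\ell$ by at most $Cb$, because $\ell$ is Hölder continuous with exponent $1/2$. Along the axis, $\vartheta$ and $\ell$ each have total variation at most $\pi$. The oscillations in (17) therefore sum to at most $C_\varrho(1+mb)$. This proves the first bound in (15).

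If $y\in Q_i$ and $z\in Q_j$ with $i\ne j$, then $|y_1-z_1|\ge b$, $|y_2-z_2|\le2b^2$ and $|y-z|\le1$. So on $Q_j$ the direction $\vartheta$ stays within $Cb$ of a fixed horizontal vector, and $\ell$ is Lipschitz. By (17), $|K^*(\varrho h_j)|\le C_\varrho b^5$ on $Q_i$. Integration against $v_i$ proves the second bound in (15). The first bound also gives $\|h_j\|_2^2=\langle K^*h_j,v_j\rangle\le Cb^7$.

For the lower bound in (16), take $|x_2|\le1/4$ and $x_1=2jb+\sqrt{1-x_2^2}+bs$ with $|s|\le1/2$. For $z\in Q_j$, the condition $|x-z|<1$ reads $z_1>2jb+bs+O(b^2)$. Hence
$$h_j(x)=2b^3\,\kappa\Big(\sqrt{1-x_2^2},\,x_2\Big)\int_s^\infty\psi+O(b^4).$$
Thus $|h_j|\ge cb^3$ on a set of area at least $cb$ on which $\chi=1$. $\square$

By (16), we can fix a constant $L$ such that
$$q_j=(1-L\chi)h_j\qquad\text{satisfies}\qquad\langle q_j,h_j\rangle\le-b^7.$$
We then fix $\gamma_0$ so small that, by (15), $\sum_{i\ne j}|\langle q_j,h_i\rangle|\le b^7/2$. For every index set $I$ and all signs,

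$$\Big\langle\sum_{j\in I}\omega_jq_j,\ \sum_{j\in I}\omega_jh_j\Big\rangle\le-\frac12|I|b^7.\tag{18}$$

### 5.2. Lower bounds for all estimators

**Theorem 5.2.** *Every estimator satisfies*

$$\sup_{u^\dagger\in\mathcal U_1}\mathbb E\|\hat u-u^\dagger\|_1\ge\begin{cases}c(n\log n)^{-1/3},&\beta=0,\\ cn^{-2/7},&\beta>0.\end{cases}$$

*Proof.* Let $u_\pm$ be two test images that differ only in $\omega_j$. Put $g_\pm=Ku_\pm$ and
$$H^2=\int\big(\sqrt{g_++\beta}-\sqrt{g_-+\beta}\big)^2.$$
Suppose $nH^2\le1/4$ for all such pairs. By (2) and the triangle inequality,
$$\mathbb E_+\int_{Q_j}|\hat u-u_+|+\mathbb E_-\int_{Q_j}|\hat u-u_-|\ge\frac12\|v_j\|_1.$$
Averaging over $\omega$ and summing over $j$ gives a mean error of at least $cmb^3\ge cb^2$.

If $\beta>0$, then $H^2\le Cb^7$ by (16), and we may take $b=cn^{-1/7}$.

If $\beta=0$, put $G=g_++g_-$ and $\varepsilon=\|k\|_\infty\|v_j\|_1$. Since $|h_j|\le\min(G,\varepsilon)$,
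$$H^2\le\int_{\{G>0\}}\frac{h_j^2}G\le2\int|v_j|\,K^*\Big(\frac\varepsilon{G+\varepsilon}\Big)\le Cb^6\log\frac1b.$$
The last step uses (6), because almost every point where $v_j\ne0$ belongs to one of the two objects. We may now take $b=c(n\log n)^{-1/6}$. $\square$

Theorem 4.3 is therefore optimal up to a factor $\log n$.

### 5.3. A lower bound for least squares with any regularizer

**Theorem 5.3.** *Let $\beta=0$. There is $c>0$ such that the following holds for all large $n$. If $\hat u_1,\dots,\hat u_N$ are least squares estimators with arbitrary regularizers, and $N\le\exp(cn^{1/7})$, then*

$$\sup_{u^\dagger\in\mathcal U_1}\mathbb E\min_{1\le l\le N}\|\hat u_l-u^\dagger\|_1\ge cn^{-2/7}.$$

*The same holds for any estimators that satisfy (5).*

*Proof.* Take $b=(\gamma/n)^{1/7}$, with a small constant $\gamma$ chosen at the end. We modify the intensities in the bright region, show that the estimators fail on the modified data, and then transfer this failure to the true data.

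*Step 1: modified data.* Let $g_\omega=Ku_\omega$ and
$$\tilde g_\omega=g_\omega-\frac L2\chi\sum_j\omega_jh_j=K\bar u+\frac12\sum_j\omega_jq_j.$$
The modification has size $O(b^2)$. It is supported within distance $3/4$ of $\Omega_\omega$, where $g_\omega\ge c$ by Lemma 3.2. So $\tilde g_\omega$ is nonnegative, and it is bounded below by a positive constant wherever it differs from $g_\omega$.

Let $P$ and $\tilde P$ be the joint laws of a uniform $\omega$ and of Poisson data with intensity $g_\omega$ and $\tilde g_\omega$, respectively. Cross terms vanish when we average over the signs, so (2) and (16) give

$$\mathcal H(P|\tilde P)\le Cn\sum_j\|h_j\|_2^2\le C_2\gamma m,\tag{19}$$

with $C_2$ independent of $\gamma$.

We now realize all the modified data on one probability space. Let $g_0=\min_\omega\tilde g_\omega$ pointwise, and put $p_\omega=\tilde g_\omega-g_0$. Then $0\le p_\omega\le\sum_j|q_j|\le Cb^2$. The supports are bounded, so (16) gives $\|p_\omega\|_1\le Cmb^{7/2}\le Cb^{5/2}$. Take independent Poisson data $\mu_0$ and $\mu_\omega$ with intensities $g_0$ and $p_\omega$, and set $\tilde f_\omega=\mu_0+\mu_\omega$.

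Call $\omega$ *quiet* if
$$\|K^*(\mu_\omega-p_\omega)\|_\infty\le C_\gamma b^{17/4}.$$
Apply Lemma 3.3 with $a=1$, $\theta=b^{7/4}$ and $t=m$. For a suitable $C_\gamma$, each $\omega$ is quiet with probability at least $1-Ce^{-m}$.

*Step 2: monotonicity.* Fix $l$ and a small constant $\delta>0$. Call $\omega$ *recovered* if $e_\omega=\hat u_l(\tilde f_\omega)-u_\omega$ satisfies $\|e_\omega\|_1\le\delta mb^3$.

Suppose that $\omega$ and $\omega'$ are both quiet and recovered, and that they differ on the index set $I$. Then
$$\tilde f_\omega-\tilde f_{\omega'}=\sum_{j\in I}\omega_jq_j+\xi,\qquad\|K^*\xi\|_\infty\le2C_\gamma b^{17/4}.$$
By (5), (18) and (15), for large $n$,
$$\begin{aligned}0&\le\Big\langle K^*\Big(\sum_{j\in I}\omega_jq_j+\xi\Big),\ \sum_{j\in I}\omega_jv_j+e_\omega-e_{\omega'}\Big\rangle\\&\le-\frac12|I|b^7+CC_\gamma\,mb^{29/4}+C\delta mb^7.\end{aligned}$$
For small $\delta$ and large $n$, this forces $|I|<m/4$.

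For every realization, the quiet recovered sign vectors thus lie in one Hamming ball of radius $m/4$. By Hoeffding's inequality, such a ball contains at most a fraction $e^{-m/8}$ of all sign vectors.

*Step 3: return to the true data.* Consider the event
$$G=\Big\{(\omega,f):\ \min_l\|\hat u_l(f)-u_\omega\|_1\le\delta mb^3\Big\}.$$
If $N\le e^{m/16}$, the first two steps show that
$$\tilde P(G)\le Ne^{-m/8}+Ce^{-m}\le2e^{-m/16}.$$
The data processing inequality for the partition $\{G,G^c\}$ gives
$$P(G)\log\frac1{\tilde P(G)}\le\mathcal H(P|\tilde P)+\log2.$$
Choose $\gamma=1/(64C_2)$. By (19), $P(G)\le1/2$ for large $n$. The expected minimal error, averaged over $\omega$, is therefore at least $\frac12\delta mb^3\ge cn^{-2/7}$. Since $m\ge cn^{1/7}$, the theorem follows. $\square$

The minimum in Theorem 5.3 is inside the expectation. The bound thus covers every rule for choosing a parameter from a fixed grid of the stated size, including rules that see the true image.

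### 5.4. Least squares attains the exponent 2/7

**Lemma 5.4.** *For small $b>0$, the following statements hold.*

*(a) If $u,u'\in\mathcal U_1$ and $e=u-u'$, then*
$$\|e\|_1\le C\big(b^2+b^{-1}\|Ke\|_2+b^{-3}\|Ke\|_2^2\big).$$

*(b) There is a finite set $\mathcal N\subset\mathcal U_1$ with $\log|\mathcal N|\le Cb^{-1}\log(1/b)$ such that every $u\in\mathcal U_1$ satisfies $\|K(u-u')\|_2\le Cb^3$ for some $u'\in\mathcal N$.*

*Proof.* The divergence theorem and stationary phase give, uniformly in unit vectors $w$ as $t\to\infty$,
$$\hat k(tw)=\sqrt{2\pi}\,t^{-3/2}\Big(\kappa(w)e^{-i(t-3\pi/4)}+\kappa(-w)e^{i(t-3\pi/4)}\Big)+O(t^{-5/2}).$$
Thus $|\hat k(\xi)|\le C(1+|\xi|)^{-3/2}$. Taking real parts gives the reverse bound, with a constant $c$, on
$$\Sigma=\{|\xi|\ge t_0,\ |\cos(|\xi|-3\pi/4)|\ge1/2\}$$
for a large fixed $t_0$.

(a) We use the Logvinenko–Sereda theorem [11, Section 10.3]: if a measurable set $\Sigma$ fills a fixed positive fraction of every disc of some fixed radius, then $\int|\hat v|^2\le C\int_\Sigma|\hat v|^2$ for all $v\in L^2$ supported in a fixed disc. Our set $\Sigma$ has this property.

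Let $\rho_b$ be the uniform probability density on $B(0,b)$. Since $|\hat\rho_b|\le Cb^{-3/2}|\hat k|$ on $\Sigma$, the choice $v=\rho_b*e$ gives

$$\|\rho_b*e\|_2\le Cb^{-3/2}\|Ke\|_2.\tag{20}$$

Let $\Omega,\Omega'$ be the two objects, with signed distances $\sigma,\sigma'$. Let $\Theta(t)$ be the fraction of the unit disc lying below height $t$. On $\{|\sigma|<b\}$, comparison of $\partial\Omega$ with its tangent line shows that $\rho_b*u=\Theta(\sigma/b)+O(b)$. Elsewhere, $\rho_b*u=\Theta(\sigma/b)=u$. The same holds for $u'$. The two bands have area at most $Cb$, and outside them $\rho_b*e$ takes only the values $0,\pm1$. Therefore

$$\|\Theta(\sigma/b)-\Theta(\sigma'/b)\|_1\le Cb^2+Cb^{1/2}\|\rho_b*e\|_2+\|\rho_b*e\|_2^2.\tag{21}$$

The left side equals $\int_{-1}^1\Theta'(t)\,|\{\sigma>bt\}\triangle\{\sigma'>bt\}|\,dt$. To bound it from below, fix $0<s<b$ and put $E_s=\{\sigma>-s\ge\sigma'\}$. Consider a point $x$ with $\sigma(x)>0>\sigma'(x)$. If $\sigma'(x)\le-s$, then $x\in E_s$. Otherwise $x-s\nabla\sigma'(x)\in E_s$, and this shift along normals is injective with Jacobian at least $1/2$. Hence $|\Omega\setminus\Omega'|\le3|E_s|$.

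By symmetry and $\int_{-1}^0\Theta'=1/2$, the left side of (21) is at least $\|e\|_1/6$. Together with (20), this proves (a).

(b) Use a grid of closed squares of side $b$. For each object, record the squares that meet $\{|\sigma|\le b\}$; there are at most $C/b$ of them. For each such square $Q$, record also $\sigma$ and $\nabla\sigma$ at its center and the integrals of $1,x_1,x_2$ over $Q\cap\Omega$, all to precision $b^6$. There are at most $\exp(Cb^{-1}\log(1/b))$ possible records. Let $\mathcal N$ contain one image for each record that occurs.

Suppose that $u,u'$ have the same record, and put $e=u-u'$. On recorded squares, Taylor's formula gives $|\sigma-\sigma'|\le Cb^2$, so $\int_Q|e|\le Cb^3$. Along a horizontal run of unrecorded squares, $e$ is constant. Such a run is either unbounded or ends at a recorded square, where $|\sigma|>b>|\sigma-\sigma'|$ on the common side. In both cases $e=0$ on the run.

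Let $\|\varphi\|_{H^{3/2}}\le1$. The Sobolev and Poincaré inequalities, rescaled to $Q$, give an affine function $\ell_Q$ with
$$\|\varphi-\ell_Q\|_{L^\infty(Q)}\le Cb^{1/2}s_Q,\qquad s_Q^2=\iint_{Q\times Q}\frac{|\nabla\varphi(x)-\nabla\varphi(y)|^2}{|x-y|^3}\,dx\,dy.$$
Here $\sum_Qs_Q^2\le C$, and the coefficients of $\ell_Q$ are at most $C/b$. Summing over the recorded squares and using the Cauchy–Schwarz inequality,
$$|\langle\varphi,e\rangle|\le C\sum_Q\big(b^{7/2}s_Q+b^5\big)\le Cb^3.$$
Thus $\|Ke\|_2\le C\|e\|_{H^{-3/2}}\le Cb^3$. $\square$

**Theorem 5.5.** *For every $\beta\ge0$ there is a regularizer, depending on $n$, whose least squares estimator satisfies*

$$\sup_{u^\dagger\in\mathcal U_1}\mathbb E\|\hat u-u^\dagger\|_1\le C\Big(\frac{\log n}n\Big)^{2/7}.$$

*Proof.* Take $b=(\log n/n)^{1/7}$. Let $J$ be zero on the set $\mathcal N$ of Lemma 5.4 and $+\infty$ elsewhere. Choose $u_0\in\mathcal N$ with $\|Ku_0-g\|_2\le Cb^3$. Minimality gives
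$$\tfrac12\|K\hat u-g\|_2^2\le\tfrac12\|Ku_0-g\|_2^2+\langle f-\beta-g,K(\hat u-u_0)\rangle.$$

Apply (1) to each function $K(u-u_0)$, $u\in\mathcal N$, with $\theta=1/(8(1+\beta))$ and $t=\log(n|\mathcal N|)$. With probability at least $1-1/n$, the last term above is at most $\frac18\|K(\hat u-u_0)\|_2^2+Cb^6$. On this event $\|K\hat u-g\|_2\le Cb^3$, so Lemma 5.4(a) gives $\|\hat u-u^\dagger\|_1\le Cb^2$. On the complementary event the error is at most $\pi R^2$. $\square$

## 6. Conclusion

For the kernels and images considered here, the fidelity determines the achievable worst-case $L^1$ rate on a dark background. The convex TV-KL model attains the optimal exponent $1/3$, while no regularizer takes least squares beyond $2/7$. On a positive background, and for objects of unit brightness, least squares with a suitable regularizer already has the optimal exponent. In this setting the polynomial advantage of the KL fidelity comes from the dark rim of the blurred image.

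The results have definite limits. They concern a continuous model, and the upper bound for TV-KL uses the constraint $u\ge0$, which [21] does not impose. They do not cover kernels with square support, such as those in the experiments of [21], or kernels that decay smoothly to zero. Theorem 5.3 concerns the $L^1$ error of the minimizer itself. It does not address the mean square error, post-processed minimizers, or least squares with data-dependent weights. Determining the exponents in these cases is a natural next step.
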